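# The consistency region of LASSO-based direction-of-arrival estimation

Claude

*Autonomous unpublished manuscript*

## Locality, and the trade-off between the number of sources and their separation

### Abstract

We study which sets of Directions Of Arrival (DOAs) the gridless LASSO recovers from the noise-free data of a uniform linear array, whatever the source waveforms are. We prove that this property is local. Suppose $m$ sensors recover every group of at most $k$ neighbouring sources, where $m\ge k$ and $k$ exceeds an absolute constant. Then $(1+O(\log k/k))\,m$ sensors recover the whole scene, regardless of the number and placement of its sources. The underlying interpolation theorem holds in every dimension and for every compact symmetric frequency band. Consequently, for large arrays, the number of sensors needed by a given scene can be tested to within any fixed factor $1+\varepsilon$ in polynomial time.

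We also find how the resolution depends on the number of sources. For $n$ equally spaced sources at electrical spacing $\Delta$, the critical value of $m\Delta$ in the large-array limit is
$$4\pi\Big(1-\Big(\frac{2}{\pi^2}+o(1)\Big)\frac{\log n}{n}\Big),\qquad n\to\infty .$$
This shows that the rate $\log k/k$ cannot be improved.

**Keywords:** DOA, LASSO, Consistency analysis, Null space property, Resolution, Band-limited interpolation.

## 1 INTRODUCTION

Minimizing an $\ell_1$ norm is a standard convex approach to DOA estimation (Malioutov *et al.* 2005). Even without noise, it succeeds for all waveforms only on certain sets of directions. These sets, which we call the consistency region, are described implicitly by a null space condition (Donoho and Huo 2001). The problem of finding them for a uniform linear array was raised in (Panahi 2010, Section 6.1.2). That work computed the two-source limit numerically and predicted that smaller groups of sources can be packed more tightly.

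Later research has concentrated on the minimum separation, which we measure in electrical angle. For large arrays a separation of $8\pi/(m-1)$ is sufficient (Candès and Fernandez-Granda 2014), and so is $5.04\pi/(m-1)$ (Fernandez-Granda 2016). Such guarantees extend to many snapshots (Yang and Xie 2016). In the other direction, two opposite sources closer than $2\pi/(m-1)$ are not recovered (Duval and Peyré 2015), and large scenes can fail at separations asymptotic to $4\pi/m$ (Ferreira Da Costa and Dai 2018). The minimum separation therefore fixes the array size needed by a particular scene only up to a factor of at least two. Testing a scene of $n$ sources directly involves $2^n$ sign patterns, and for general matrices the related null space property of a given order is coNP-complete (Tillmann and Pfetsch 2014).

In this work we describe the consistency region to any prescribed relative accuracy in the array size. Theorem 2 shows that groups of $k$ neighbours determine the required number of sensors up to a factor $1+O(\log k/k)$. Theorem 3 gives the predicted trade-off for equally spaced sources, with its sharp constant, and shows that this factor has the best possible order. Theorem 4 bounds the trade-off for arbitrary placements, and Theorem 5 gives the resulting test.

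Several of our tools are borrowed. Gluing by band-limited windows and iterating an approximate interpolation are classical devices (see Beurling 1989). The passage from real signs to vector waveforms follows (Foucart and Gribonval 2010, Lai and Liu 2011). Lemma 2 uses a Fourier mixture of ridge functions, as in (Barron 1993). Lemma 4 replaces a continuous mass by zeros, as in (Lyubarskii and Malinnikova 2001).

Classical gluing increases the norm of an interpolant, whereas exact recovery tolerates no increase at all. Our main step is to create a margin that absorbs this loss, by combining the interpolants of many different sign patterns.

## 2 NOTATION

**Abbreviations**

| | |
|---|---|
| DOA | Direction Of Arrival |
| LASSO | Least Absolute Shrinkage and Selection Operator |
| ULA | Uniform Linear Array |

**Notations**

| | |
|---|---|
| $m,\ n,\ T$ | numbers of sensors, sources and snapshots |
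| $\Phi$ | finite set of electrical angles in $\mathbb R/2\pi\mathbb Z$ |
| $\lVert f\rVert$ | supremum norm of a function on $\mathbb R^d$ |
| $B(\Omega)$ | bounded continuous functions with spectrum in $\Omega$ |
| $d_S(t)$ | $\min\{1,\operatorname{dist}(t,S)\}$ |
| $c,\ C$ | positive constants that may change from line to line |

Logarithms are natural. We use Bernstein's inequality: if the spectrum of $f$ lies in the ball of radius $\sigma$, its directional derivatives of order $j$ are bounded by $\sigma^j\|f\|$. On the line, $B([-\sigma,\sigma])$ consists of the entire functions with $|f(z)|\le Ce^{\sigma|\operatorname{Im}z|}$, and one may take $C=\|f\|$.

## 3 MODELING

### 3.1 Data Model

The steering vector of the ULA is $\mathbf a(\phi)=(1,e^{i\phi},\dots,e^{i(m-1)\phi})^{\mathsf T}$. Sources at $\Phi$ with waveforms $\mathbf s_\phi\in\mathbb C^T$ produce the data $\mathbf X=\sum_{\phi\in\Phi}\mathbf a(\phi)\mathbf s_\phi^{\mathsf T}$. The noise-free gridless LASSO is
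$$\min_S\ |S|(\mathbb R/2\pi\mathbb Z)\qquad\text{subject to}\qquad\int\mathbf a(\phi)\,dS(\phi)^{\mathsf T}=\mathbf X. \tag{3.1}$$
Here $S$ is a $\mathbb C^T$-valued measure and $|S|$ is its variation in the Euclidean norm.

**Definition 1.** We say that $m$ sensors *resolve* $\Phi$ if the true measure is the only solution of (3.1), for every $T$ and all waveforms. The least such $m$ is denoted by $m(\Phi)$.

Adding sensors or deleting directions preserves this property. On a finite grid $G\supset\Phi$, the null space condition considered in (Panahi 2010) reads
$$\sum_{\phi\in\Phi}|\nu_\phi|\le\sum_{\phi\in G\setminus\Phi}|\nu_\phi|\qquad\text{whenever}\qquad\sum_{\phi\in G}\nu_\phi\,\mathbf a(\phi)=0. \tag{3.2}$$

### 3.2 Representation by Band-Limited Functions

**Definition 2.** A set $\Lambda\subset\mathbb R^d$ is *$\tau$-admissible* for $\Omega$ if, for all signs $u_x=\pm1$, there is a real $f\in B(\Omega)$ with
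$$\|f\|\le1,\qquad u_xf(x)\ge1-\tau\quad(x\in\Lambda).$$
For $\tau=0$ we say *admissible*. The set is *strictly admissible* if one can always achieve $f(x)=u_x$ on $\Lambda$ and $|f|\le1-c\,d_\Lambda^2$, for some $c>0$. For $\Lambda\subset\mathbb R$, let $\sigma(\Lambda)$ be the infimum of the $\sigma$ for which $\Lambda$ is admissible for $[-\sigma,\sigma]$.

The following standard duality connects the two definitions.

**Lemma 1.** *(a) Put $\sigma=(m-1)/2$, and let $Y\subset\mathbb R$ consist of one representative of each point of $\Phi$. If $m$ sensors resolve $\Phi$, then $Y$ is admissible for $[-\sigma,\sigma]$. If (3.2) holds on a grid with gaps at most $h$, then $Y$ is $(\sigma h)^2/8$-admissible for $[-\sigma,\sigma]$.*

*(b) For any $\sigma>0$, if $\Phi+2\pi\mathbb Z$ is strictly admissible for $[-\sigma,\sigma]$, then $2\lfloor\sigma\rfloor+1$ sensors resolve $\Phi$.*

*Proof.* (a) Let $G$ be the circle or the grid. In both cases the signal with amplitudes $u_ye^{-i\sigma y}$ has the least norm among measures on $G$ with the same data. By the Hahn–Banach theorem there is $p(t)=\sum_{l=0}^{m-1}p_le^{ilt}$ with $|p|\le1$ on $G$ and $p(y)=u_ye^{i\sigma y}$ on $Y$. Put
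$$f(t)=\operatorname{Re}\big(e^{-i\sigma t}p(t)\big). \tag{3.3}$$
This settles the gridless case. In the grid case, expanding $f$ at a maximum of $|f|$ gives $\|f\|(1-\sigma^2h^2/8)\le1$, and we use $f/\|f\|$.

(b) Extend given signs on $\Phi$ periodically, and take $f$ from Definition 2. A subsequence of the averages $J^{-1}\sum_{l=1}^{J}f(t+2\pi l)$ converges locally uniformly. The limit is a trigonometric polynomial of degree at most $N=\lfloor\sigma\rfloor$, with the same values on $\Phi$ and the same bound.

Let a real measure $\nu$ annihilate these polynomials. Using the signs of $\nu$ on $\Phi$, we get
$$|\nu|(\Phi)\le\int_{\Phi^c}(1-c\,d_\Phi^2)\,d|\nu|. \tag{3.4}$$
For a measure with values in $\mathbb C^T=\mathbb R^{2T}$, apply (3.4) to its inner product with a standard Gaussian vector and take expectations. This proves (3.4) for that measure too. Hence $|\nu|(\Phi)<|\nu|(\Phi^c)$ unless $\nu=0$.

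For $m=2N+1$, the difference between a feasible measure and the true one, multiplied by $e^{iN\phi}$, is such a $\nu$. The triangle inequality gives uniqueness. □

## 4 CONSISTENCY ANALYSIS

In this chapter $\Omega=-\Omega$ is a compact subset of the unit ball of $\mathbb R^d$. Constants depend only on $d$, the radius $\rho$ is sufficiently large, and
$$\kappa=\rho^{-d-3},\qquad\tau=\kappa^{12}.$$
A *weight* is a function $w=1+\kappa v$, where $v$ is real and its partial derivatives of orders $0,\dots,d+3$ are bounded by $M$. The constant $M=M(d)$ is fixed large enough for the two choices of $v$ in the proof of Theorem 1.

### 4.1 Weighted Interpolation

A slow cosine has a narrow spectrum, but its modulus has corners and hence high harmonics. Averages of such moduli can therefore reproduce fine detail.

**Lemma 2.** *For every weight $w$ and every ball $D$ of radius $\rho$, there is a probability measure $P$ on pairs $(\xi,\theta)$ with $|\xi|\le1/\rho$ such that*
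$$w(t)=\frac\pi2\int|\cos(\xi\cdot t+\theta)|\,dP(\xi,\theta),\qquad t\in D. \tag{4.1}$$

*Proof.* Multiply $v$ by a smooth cutoff equal to one on $D$ and supported in the doubled ball. Fourier inversion and integration by parts give, on $D$,
$$\kappa v(t)=\int\cos(\omega\cdot t+\vartheta(\omega))\,r(\omega)\,d\omega,\qquad0\le r(\omega)\le\frac{C\kappa\rho^d}{(1+|\omega|)^{d+3}}.$$
Put $q=\lfloor\rho|\omega|\rfloor+1$ and $\xi=\omega/(2q)$. Then $|\xi|\le1/\rho$, and
$$Z:=\int(4q^2-1)\,r(\omega)\,d\omega\le C\kappa\rho^{d+2}\le1.$$
The Fourier series
$$|\cos x|=\frac2\pi+\frac4\pi\sum_{q\ge1}\frac{(-1)^{q+1}}{4q^2-1}\cos2qx$$
yields
$$\frac\pi2\int_0^{2\pi}|\cos(\xi\cdot t+\theta)|\,\frac{1+(-1)^{q+1}\cos(2q\theta-\vartheta)}{2\pi}\,d\theta=1+\frac{\cos(\omega\cdot t+\vartheta)}{4q^2-1}.$$
The fraction in the integral is a probability density. Mix these identities with the measure $(4q^2-1)r(\omega)\,d\omega$. Give the remaining mass $1-Z$ to $\xi=0$ with $\theta$ uniform. The result is (4.1). □

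**Lemma 3.** *Suppose $\Lambda\cap D$ is $\tau$-admissible for $\Omega$, for every closed ball $D$ of radius $\rho$. Let $\Omega'$ be the closed $(C\log\rho/\rho)$-neighbourhood of $\Omega$, for a suitable $C$. For every weight $w$ and all signs $u$ on $\Lambda$, there is a real $F\in B(\Omega')$ with $\|F\|\le2$ and $|F|\le w+2\tau$, such that*
$$|F(x)-u_xw(x)|+|\nabla F(x)-u_x\nabla w(x)|\le C\sqrt\tau,\qquad x\in\Lambda. \tag{4.2}$$

*Proof.* Giving opposite signs to two nearby points and using Bernstein's inequality shows that distinct points of $\Lambda$ are at least distance one apart.

For $s\in\mathbb Z^d$, let $D_s$ be the ball of radius $\rho$ about $s$, and let $P_s$ be the measure from Lemma 2. Let $f_{s,\xi,\theta}$ be the function that the hypothesis supplies on $\Lambda\cap D_s$ for the signs
$$u_x\operatorname{sign}\cos(\xi\cdot x+\theta),$$
where $\operatorname{sign}0=1$. For each $s$ only finitely many such functions are needed. Define
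$$F_s(t)=\frac\pi2\int\cos(\xi\cdot t+\theta)\,f_{s,\xi,\theta}(t)\,dP_s .$$
Its spectrum is within $1/\rho$ of $\Omega$, and $\|F_s\|\le\pi/2$. By (4.1),
$$|F_s|\le w\ \text{ on }D_s,\qquad u_xF_s(x)\ge(1-\tau)w(x)\ \text{ on }\Lambda\cap D_s.$$

To glue these functions, put $b=3\sqrt d/\rho$ and
$$\chi(t)=\prod_{i=1}^d c_p\Big(\frac{\sin bt_i}{bt_i}\Big)^{2p},\qquad p=\lceil C\log\rho\rceil,$$
where each factor has integral one. The spectrum of $\chi$ has radius $O(\log\rho/\rho)$. By Poisson summation, the integer translates of each factor sum to one. In particular $c_p\le1$, and
$$\sum_s\chi(t-s)=1,\qquad\sum_{|t-s|>\rho}\chi(t-s)\le C\rho\,9^{-p}\le\tau.$$
Thus $F(t)=\sum_s\chi(t-s)F_s(t)$ belongs to $B(\Omega')$. It satisfies $\|F\|\le2$ and $|F|\le w+2\tau$. On $\Lambda$ we have $u_xF(x)\ge w(x)-6\tau$.

Finally, fix $x\in\Lambda$. The function $w+2\tau-u_xF$ is nonnegative everywhere, has bounded second derivatives, and is at most $8\tau$ at $x$. Its gradient at $x$ is therefore $O(\sqrt\tau)$. This proves (4.2). □

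### 4.2 The Locality Theorem

We can now pass from approximate local interpolation to exact global interpolation.

**Theorem 1.** *There are constants $C$ and $\rho_0$, depending only on $d$, with the following property. Let $\Omega=-\Omega$ be a compact subset of the unit ball, and let $\rho\ge\rho_0$. Suppose the intersection of $\Lambda\subset\mathbb R^d$ with every closed ball of radius $\rho$ is $\rho^{-12(d+3)}$-admissible for $\Omega$.*

*Then $\Lambda$ is strictly admissible for the closed $(C\log\rho/\rho)$-neighbourhood $\Omega'$ of $\Omega$. More precisely, for all signs $u$ there is a real $Q\in B(\Omega')$ with*
$$Q(x)=u_x\quad(x\in\Lambda),\qquad|Q|\le1-\tfrac14\rho^{-d-3}d_\Lambda^2. \tag{4.3}$$

*Proof.* Fix a smooth function $0\le\eta\le1$, equal to one for $|t|\le1/4$ and supported in $|t|<1/2$. Its translates to the points of $\Lambda$ have disjoint supports.

We first show that values and gradients can be prescribed on $\Lambda$. Given numbers $\alpha_x$ and vectors $\beta_x$ bounded by one, put
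$$v(t)=\sum_{x\in\Lambda}\big(\alpha_x+\beta_x\cdot(t-x)\big)\,\eta(t-x).$$
Apply Lemma 3 with $u\equiv1$ to the weights $1+\kappa v$ and $1$. Subtract the two functions and divide by $\kappa$. The result has norm at most $4/\kappa$ and matches the data up to $C\sqrt\tau/\kappa\le1/2$. Repeat this on the residual and sum the geometric series. We obtain an exact interpolant in $B(\Omega')$ of norm at most $8/\kappa$.

Next, put
$$h(t)=1-\sum_{x\in\Lambda}(1-|t-x|^2)\,\eta(t-x).$$
Then $h\ge d_\Lambda^2$, and $h$ vanishes with its gradient on $\Lambda$. Apply Lemma 3 to $w=1-\kappa h$ and the given signs. Remove the errors in (4.2) by the interpolation just constructed. Since $\sqrt\tau/\kappa=\kappa^5$, this gives $Q\in B(\Omega')$ with
$$Q(x)=u_x,\qquad\nabla Q(x)=0,\qquad|Q|\le1-\kappa d_\Lambda^2+C\kappa^5.$$
Let $r=\kappa^{3/2}$. Wherever $d_\Lambda\ge r$, it follows that $|Q|\le1-\kappa d_\Lambda^2/2$.

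For the remaining points, fix $x\in\Lambda$ and a unit vector $e$. By Bernstein's inequality,
$$1-u_xQ(x+se)=\gamma s^2+O(s^3)$$
for some $\gamma$. The bound at $s=r$ gives $\gamma\ge\kappa/2-Cr$. Hence $1-u_xQ(x+se)\ge\kappa s^2/4$ for $0\le s\le r$. Also $u_xQ>0$ on this segment, so (4.3) holds there too. □

### 4.3 Consistency Conditions for the ULA

**Theorem 2.** *There are absolute constants $C$ and $k_0$ such that the following holds for $m\ge k\ge k_0$. Suppose $m$ sensors resolve every set of at most $k$ cyclically consecutive directions of $\Phi$. Then*
$$m(\Phi)\le\Big(1+C\,\frac{\log k}{k}\Big)m. \tag{4.4}$$
*The conclusion also holds if each of these sets merely satisfies (3.2), for $m$ sensors, on a grid that contains it and has gaps at most $k^{-24}/m$.*

*Proof.* Put $\sigma=(m-1)/2$, $\rho=(k-1)/2$ and $\Lambda=\sigma(\Phi+2\pi\mathbb Z)$. An interval of length $2\rho$ is shorter than the period of $\Lambda$. Its points therefore represent distinct consecutive directions.

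By Lemma 1(a), any $k$ or fewer consecutive points in this interval are $k^{-48}$-admissible for $[-1,1]$. In particular neighbours are at least distance one apart, so the interval contains at most $k$ points.

Theorem 1 now applies with $d=1$. It shows that $\Phi+2\pi\mathbb Z$ is strictly admissible at bandwidth $(1+\varepsilon)\sigma$, where $\varepsilon=C\log k/k$. By Lemma 1(b),
$$m(\Phi)\le2(1+\varepsilon)\sigma+1\le(1+\varepsilon)m.\qquad\square$$

The hypothesis of Theorem 2 is necessary for $m$ sensors to resolve $\Phi$. It is thus a two-sided description of the consistency region, with an error that does not depend on the number of sources. The same argument identifies the large-array limit.

**Corollary 1.** *For every finite $Y\subset\mathbb R$ with at least two points,*
$$\lim_{\Delta\to0}\Delta\,m(\Delta Y)=2\sigma(Y).$$

*Proof.* Lemma 1(a) gives $\Delta\,(m(\Delta Y)-1)\ge2\sigma(Y)$ for small $\Delta$. Conversely, fix $\sigma>\sigma(Y)$ and a large $\rho$. For small $\Delta$, an interval of radius $\rho$ meets at most one of the copies of $\sigma Y$ in $\sigma(Y+2\pi\Delta^{-1}\mathbb Z)$. Theorem 1 and Lemma 1(b) give
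$$\Delta\,m(\Delta Y)\le2\sigma(1+C\log\rho/\rho)+\Delta.$$
Let $\Delta\to0$, then $\rho\to\infty$ and $\sigma\to\sigma(Y)$. □

## 5 THEORETICAL RESOLUTION BOUNDS

### 5.1 The Case of Equally Spaced Sources

Let $Y_n=\mathbb Z\cap(-n/2,n/2]$ and $\sigma_n=\sigma(Y_n)$, and write $z=x+iy$. Given signs $u_j$ on $Y_n$, put
$$R(z)=\sum_{j\in Y_n}\frac{u_j}{\pi^2(z-j)^2},\qquad Q(z)=R(z)\sin^2\pi z.$$
The function $Q$ interpolates the signs at bandwidth $2\pi$. Since $\sum_{j\in\mathbb Z}(t-j)^{-2}=\pi^2/\sin^2\pi t$, it satisfies
$$1-|Q(t)|\ge\frac{\sin^2\pi t}{\pi^2}\sum_{j\notin Y_n}\frac1{(t-j)^2},\qquad t\in\mathbb R. \tag{5.1}$$
The next two lemmas determine how far the bandwidth can be reduced. In their proofs, constants may depend on the fixed small parameters, but not on $n$ or the signs.

**Lemma 4.** $\sigma_n\le2\pi-(4/\pi-o(1))\,\dfrac{\log n}{n}$.

*Proof.* Far from $Y_n$, the function $Q$ is only $O(1/n)$. We allow it to grow there, and gain bandwidth in return.

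*A subharmonic weight.* Fix $0<\delta<1/2$ and put $a=2/(\pi(1+2\delta))$. Choose a smooth function $0\le p\le1$ on $\mathbb R$, equal to zero on $[-1,1]$ and to one outside $[-1-\delta,1+\delta]$. Extend it to both half-planes by the Poisson integral. Its normal derivative $p_1(x)=\partial_yp(x+i0)$ is bounded. For $|x|\le1$,
$$p_1(x)=\frac1\pi\int\frac{p(s)}{(s-x)^2}\,ds\ge\frac2{\pi(1+\delta)}>a.$$
Choose $L\in\mathbb Z+\frac12$ with $L=(1+\delta)n/2+O(1)$. Choose $K=\log n+O(1)$ such that $\frac K\pi\int_{-1}^1(p_1-a)\,dx$ is an integer. Put
$$\sigma=2\pi-\frac{aK}L,\qquad U(z)=\sigma|y|+Kp(z/L).$$
The Laplacian of $U$, divided by $2\pi$, is the measure on the real line with density
$$2+\frac K{\pi L}\big(p_1(t/L)-a\big).$$

*Replacing the mass by zeros.* Split this measure into four parts:

- two copies of Lebesgue measure on $[-L,L]$;
- the remainder on $[-L,L]$, which has integer mass and density comparable to $K/L$;
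- the part outside $[-L,L]$, whose density lies in $[1,3]$ for large $n$.

Cut each part into intervals $J$ of unit mass $\lambda_J$, and let $\zeta_J$ be the centre of mass. The first two parts give the points of $Y'=\mathbb Z\cap[-L,L]$. Let $Z$ be the set of centres from the last part. Put
$$D_J(z)=\log|z-\zeta_J|-\int_J\log|z-t|\,d\lambda_J(t).$$
For $|z-\zeta_J|\ge2|J|$ the linear Taylor term cancels, so $D_J=O(|J|^2/|z-\zeta_J|^2)$. Otherwise $D_J=\log(|z-\zeta_J|/|J|)+O(1)$.

Within each part, the lengths of the intervals and the spacings of the centres are all comparable. Hence $\sum_JD_J$ converges away from the centres, and its distant terms contribute $O(1)$. The Laplacian of $U+\sum_JD_J$ is $2\pi\sum_J\delta_{\zeta_J}$. This function therefore equals $\log|F|$ for an entire $F$, and
$$|F|\le Ce^Ud_{Y'}^2\,d_Z\ \text{ everywhere},\qquad|F|\ge ce^Ud_Z\ \text{ at distance}\ge c'L\text{ from }[-L,L]. \tag{5.2}$$
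Here $c'>0$ is any fixed number.

*Correcting a cutoff.* Comparison with harmonic measure gives
$$p(x+iy)\ge\frac2\pi\arctan\frac{|y|}{1+\delta},$$
and also $p\ge1/2$ for $|x|\ge2$. Fix a small $y_0>0$. Let $0\le\chi\le1$ be a smooth cutoff with $|\nabla\chi|\le C/L$, which equals one for $|x|\le2L$, $|y|\le y_0L$ and is supported in $|x|\le3L$, $|y|\le2y_0L$. On the support of $\nabla\chi$ we then have
$$U\ge2\pi|y|+cK,\qquad|Q|\le Ce^{2\pi|y|}/n.$$
By (5.2), the function $g=Q\,\bar\partial\chi/F$ satisfies $|g|\le Cn^{-2-c}/d_Z$. Its support has diameter $O(n)$ and lies near $O(n)$ points of $Z$. Thus its Cauchy transform obeys
$$V(z)=\frac1\pi\int\frac{g(\zeta)}{z-\zeta}\,dA(\zeta),\qquad|V(z)|\le Cn^{-2-c}\Big(n+\log\frac2{d_Z(z)}\Big).$$
Since $\bar\partial V=g$, the function $H=\chi Q-FV$ is entire. Using (5.2) again,
$$|H-\chi Q|\le Cn^{-1-c}e^Ud_{Y'}^2. \tag{5.3}$$
It follows that $H\in B([-\sigma,\sigma])$ and $H(j)=u_j$ on $Y_n$.

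For real $|t|\le L$ we have $U=0$. There the error in (5.3) is smaller, for large $n$, than the margin $c\,d_{Y'}^2/n$ provided by (5.1). For real $|t|>L$ we have $|Q|\le C/n$ and $e^U\le Cn$, so $H=o(1)$. Hence $\|\operatorname{Re}H\|\le1$, and $\sigma_n\le2\pi-aK/L$ for large $n$. Since $\delta$ is arbitrary, the lemma follows. □

**Lemma 5.** $\sigma_n\ge2\pi-(4/\pi+o(1))\,\dfrac{\log n}{n}$.

*Proof.* Fix $0<\eta<1$. Choose $0<r<1/2$ with $2/(\pi(1-r^2))\le2/\pi+\eta$, and then choose $0<\delta<\eta r^2$. Put
$$L=\frac{(1-\delta)n}2,\qquad\ell=\lceil n^{1-\delta}\rceil,\qquad\varepsilon=\Big(\frac2\pi+2\eta\Big)\frac{\log n}L.$$
For $j>0$, let the signs consist of $2\ell$ pluses followed by $\ell$ minuses, repeated periodically. Set $u_{-j}=-u_j$ and $u_0=1$. Suppose a real $f$ of bandwidth $2\pi-\varepsilon$ and norm at most one interpolates these signs on $Y_n$. We derive a contradiction for large $n$.

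Put $G=f/\sin^2\pi z$ and $\Psi=G-R$. Since $f'(j)=0$ on $Y_n$, the function $\Psi$ is analytic in the strip $|x|\le n/2-2$. Both $G$ and $R$ are bounded at distance at least $1/4$ from the integers. By the maximum principle, $|\Psi|\le C$ throughout the strip.

*The sign changes force $\Psi$ to be small.* Let $t$ be a half-integer in the middle of a complete run of equal signs $u$. Setting $u_j=0$ outside $Y_n$, the inequality $uf(t)\le1$ gives
$$u\Psi(t)\le\sum_{j\in\mathbb Z}\frac{1-uu_j}{\pi^2(t-j)^2}\le\frac C\ell.$$
Consecutive runs have opposite signs, and $\Psi$ is real on the real axis. So every real interval of length $10\ell$ in the strip contains a point where $|\Psi|\le C/\ell$.

Given $z$ with $|x|\le L$ and $|y|\le\ell$, choose $q=\lceil1/\delta\rceil$ such points, at least $\ell$ apart and within $O(\ell)$ of $z$. The Lagrange interpolant of $\Psi$ at these points is $O(1/\ell)$ at $z$. Cauchy's formula on a circle of radius $\delta n/4$ bounds the remainder by $C(\ell/n)^q\le C/n$. Therefore
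$$|\Psi(z)|\le C/\ell,\qquad|x|\le L,\ |y|\le\ell. \tag{5.4}$$

*Decay away from the axis.* In the half-plane $y\ge\ell$, the function $e^{-i\varepsilon z}G(z)$ is bounded by a constant. On the boundary segment $|x|\le L$ it is $O(1/\ell)$. This follows from (5.4), the bound $|R|\le C/\ell$ on that line, and $\varepsilon\ell=o(1)$.

For $|x|\le rL$, the harmonic measure of the rest of the boundary is at most
$$\frac y\pi\Big(\frac1{L-x}+\frac1{L+x}\Big)\le\Big(\frac2\pi+\eta\Big)\frac yL.$$
The two-constants theorem and reflection give
$$|G(z)|\le C\ell^{-1}n^{-\eta|y|/L},\qquad|x|\le rL,\ |y|\ge\ell. \tag{5.5}$$

*A contour integral.* Let $b$ be the largest element of $\mathbb Z+\frac12$ not exceeding $rL$. Integrate $Gg$ around the square $|x|,|y|\le b$, where $g(z)=n^{-\eta z^2/L^2}$.

On the part of the contour with $|y|\ge\ell$, (5.5) and $r<1/2$ give $|Gg|\le C\ell^{-1}n^{-\eta r^2}$. This part contributes $O(n^{\delta-\eta r^2})$. On the remaining part, (5.4) gives $|G|\le C/(1+|y|)$, so it contributes $O(n^{-\eta r^2}\log n)$. The integral thus tends to zero.

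On the other hand, the residue at $j$ is $u_jg'(j)/\pi^2$. For $j>0$ the partial sums of $u_j-1/3$ are $O(\ell)$. The total variation of $g'$ on $\mathbb R$ is $O(\sqrt{\log n}/n)$. Summation by parts yields
$$\sum_{|j|<b}u_jg'(j)=\frac23\big(g(b)-g(0)\big)+o(1)\longrightarrow-\frac23.$$
This contradiction shows that $\sigma_n\ge2\pi-\varepsilon$ for large $n$. Finally let $\eta\to0$. □

**Theorem 3.** *For $n$ equally spaced sources,*
$$\lim_{\Delta\to0}\Delta\,m(\{\Delta,2\Delta,\dots,n\Delta\})=4\pi\Big(1-\Big(\frac2{\pi^2}+o(1)\Big)\frac{\log n}n\Big),\qquad n\to\infty. \tag{5.6}$$
*Consequently, the term $C\log k/k$ in Theorem 2 cannot be replaced by $c\log k/k$ for any $c<2/\pi^2$.*

*Proof.* Equation (5.6) follows from Corollary 1 and Lemmas 4 and 5.

For the second assertion, let $\Phi$ consist of $N$ equally spaced directions on the whole circle. The amplitudes $e^{i\phi}$ on the $2N$ angles $\phi=\pi j/N$ give zero data for $m\le2N-1$. Half of their norm lies on $\Phi$, so $m(\Phi)\ge2N$.

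By Corollary 1, any $k$ consecutive directions need only $(\sigma_k/\pi+o(1))N$ sensors as $N\to\infty$. The factor in (4.4) must therefore be at least
$$\frac{2\pi}{\sigma_k}=1+\Big(\frac2{\pi^2}+o(1)\Big)\frac{\log k}{k}.\qquad\square$$

### 5.2 The Case of Arbitrary Placement

Let $\sigma_n^*$ be the supremum of $\sigma(Y)$ over sets $Y\subset\mathbb R$ of at most $n$ points with mutual distances at least one. Define $\sigma_\infty^*$ in the same way, without restricting the number of points. By Corollary 1, $2\sigma_n^*$ is the worst critical value of $m\Delta$ among all shapes of $n$ sources with separation $\Delta$.

**Theorem 4.** *For all sufficiently large $n$,*
$$\frac c{n^2}\le\sigma_\infty^*-\sigma_n^*\le C\,\frac{\log n}n.$$

*Proof.* We use the following result of (Candès and Fernandez-Granda 2014). For $N\ge128$, any unimodular values at points of $\mathbb R/\mathbb Z$ separated by $2/N$ are interpolated by a trigonometric polynomial of degree at most $N$ and norm one. Rescaling gives $\sigma_n^*\le4\pi$. Bernstein's inequality gives $\sigma_n^*\ge2$.

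Let $\Lambda$ have separation at least one, and let $\sigma>\sigma_n^*$. An interval of radius $(n-1)/2$ contains at most $n$ points of $\sigma\Lambda$. Theorem 1 then gives the upper bound.

For the lower bound, take a set $Y$ allowed in the definition of $\sigma_n^*$, and a number $1\le\sigma<\sigma(Y)$. Put $P_0=Cn^2$. We claim that some $P\in[P_0,2P_0]$ has both of the following properties:

- the translates of $Y$ by $P\mathbb Z$ are at least distance one apart;
- the fractional part of $\sigma P/2\pi$ is at most $1/2$.

A pair of points at distance $D$ excludes those $P$ with $|D-qP|<1$ for some integer $q\ge1$. These form intervals of length $2/q$, where $(D-1)/(2P_0)<q<(D+1)/P_0$. Their total length is $O(1)$, so all pairs together exclude length $O(n^2)$. The second property holds on a set of length at least $P_0/2-2\pi$. This proves the claim.

Suppose $Y+P\mathbb Z$ were admissible at a bandwidth below $\sigma+\pi/P$. Averaging as in Lemma 1(b) would give $P$-periodic interpolants for all signs on $Y$. Their frequencies are multiples of $2\pi/P$, and hence at most $\sigma$. This contradicts $\sigma<\sigma(Y)$. Thus $\sigma_\infty^*\ge\sigma+\pi/(2P_0)$, and we take the supremum over $Y$ and $\sigma$. □

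In particular, any fixed number of sources can be placed strictly closer than an unrestricted number can.

## 6 IMPLEMENTATION ISSUES

Theorem 2 leads to a test that avoids the search over all $2^n$ sign patterns. Given $0<\varepsilon<1/2$, put $k=\lceil C\varepsilon^{-1}\log(1/\varepsilon)\rceil$ with a sufficiently large absolute $C$.

1. List the sets $Y$ of $\min(k,n)$ consecutive directions, and all signs $u$ on each of them.
2. For each pair $(Y,u)$, compute the maximum of $\min_{y\in Y}u_yf(y)$ over functions of the form (3.3) with $\|f\|\le1$, to accuracy $k^{-48}/4$.
3. If some computed value is below $1-k^{-48}/2$, report $m(\Phi)>m$. Otherwise report $m(\Phi)\le(1+\varepsilon)m$.

**Theorem 5.** *Let the directions be given as rational multiples of $\pi$, and let $m\ge k$. The report is always correct. The running time is $2^k$ times a polynomial in $m$ and the input length.*

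*Proof.* If $m$ sensors resolve $\Phi$, the proof of Lemma 1(a) shows that every maximum equals one. So the first report is correct. If the second report is made, every maximum is at least $1-k^{-48}$, which is all that the proof of Theorem 2 uses.

In Step 2, it suffices to impose $|f|\le1$ on a grid with gaps $ck^{-24}/m$, as in Lemma 1(a). The Fourier coefficients of $f$ may be restricted to modulus at most one. Rounding the trigonometric values to $O(\log m)$ bits then changes the optimum by less than the permitted error. Each maximum is therefore found by a linear program of polynomial size, and there are at most $n2^k$ of them. □

The exponents have not been optimized, and we make no claim about the practical speed of this test.

## 7 CONCLUSION

We examined the sets of directions that the noise-free gridless LASSO recovers for all waveforms. The analysis showed that:

- For large $k$ and $m\ge k$, groups of $k$ neighbours determine the required number of sensors up to a factor $1+O(\log k/k)$. This order is optimal.
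- The corresponding interpolation theorem holds in every dimension and for every compact symmetric band.
- In the large-array limit, $n$ equally spaced sources can be closer than $4\pi/m$ by the fraction $(2/\pi^2+o(1))\log n/n$, and by no more.
- For large arrays, membership in the consistency region can be tested in polynomial time, up to any fixed relative change in the array size.

### 7.1 Suggestions For Future Work

The following questions are not settled here.

- What is the best constant in (4.4)?
- Is the upper bound of Theorem 4 of the right order, and what is the value of $\sigma_\infty^*$?
- How hard is it to compute $m(\Phi)$ exactly?
- Our proof needs all sign patterns. Under which additional assumptions does locality hold for one prescribed set of waveforms?
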